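\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bWh}{\boldsymbol{W}\!_h}
\newcommand{\CP}{C_\mathrm{P}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hdiv}{\boldsymbol{H}(\ddiv,\Omega)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tk}{\widetilde\kappa}
\newcommand{\trinorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Sharpness of guaranteed a posteriori error bounds\\ with low rank fluxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
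\maketitle

\begin{abstract}
Guaranteed error bounds for low-rank solutions of elliptic problems use a flux, which must have low rank as well. We study how much this restriction increases the bound, compared with the best Raviart--Thomas flux, for constant coefficient reaction-diffusion problems on Cartesian grids. An explicit linear reconstruction of Tensor Train (TT) rank $r$ loses at most a factor $\sqrt2\,(3n)^{1/(2r)}$ on a cube with $n^d$ equal elements, in every dimension $d$, for a suitable shift in the estimator. For the Poisson problem we prove that this exponent is optimal among linear reconstructions, and that no nonlinear method with the same ranks can improve it beyond $1/(2r+1)$. For data of bounded rank and $n\ge d$, a bounded loss in the worst case takes TT ranks of exact order $\log n$, and block TT ranks of exact order $d\log n$. For a discrete point source and fluxes of given canonical rank we find the exact exponent in every dimension. In three dimensions it is given by Fibonacci numbers.
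\end{abstract}

\section{Introduction}

We are concerned with error control for the Dirichlet problem
\begin{equation}\label{eq:pde}
-\Delta u+\kappa^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
on a box $\Omega=I_1\times\dots\times I_d$, $d\ge2$, with a constant $\kappa\ge0$. For large $d$, a finite element approximation $u_h$ has to be stored in a compressed form, such as the Tensor Train (TT) format \cite{Ose}.

Dolgov and Vejchodsk\'y \cite{DV} bound the total error of such an approximation by means of a computable functional $\eta(\btau)$ of a vector field $\btau$, the flux. The bound holds for every flux, but it is sharp only for a good one, and the flux has to be compressed too. They minimize $\eta$ over Raviart--Thomas fields in the block TT format. In their experiments the ranks appear to grow linearly in $d$, and the computing times grow like $d^4$ to $d^5$.

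We ask how much sharpness is lost because of the rank of the flux alone. Let $\eta_*$ be the minimum of $\eta$ over the whole Raviart--Thomas space, and call $\eta(\btau)/\eta_*$ the \emph{loss factor} of $\btau$. On the unit cube with $n^d$ equal elements, with the shift parameter of \cite{DV} set to $\pi\sqrt d$, our answers are as follows. All lower bounds are for $\kappa=0$.
\begin{enumerate}
\item If the residual has TT ranks at most $\rho$, then an explicit flux correction of TT ranks at most $r\rho$ has loss factor at most $\sqrt2\,(3n)^{1/(2r)}$. Its cost is linear in $d$ and $n$ (Theorem~\ref{th:upper}).
\item There are such residuals for which every flux of ranks at most $r\rho$ loses a factor $c\,n^{1/(2r+1)}$, where $c=c(d,r,\rho)>0$. The same loss can occur for a best rank-one approximation $u_h$ (Theorem~\ref{th:lower}).
\item Both exponents are attained. The exponent $1/(2r)$ is optimal for linear reconstructions of rank $r$ in every dimension (Theorem~\ref{th:linear}). The exponent $1/(2r+1)$ is optimal for arbitrary reconstructions when $d=2$ and $\rho=1$ (Theorem~\ref{th:2d}).
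\item In the block TT format, a bounded loss factor can require ranks of order $d\log n$ for data of rank two, if $n\ge d$ (Theorem~\ref{th:block}). This order also suffices.
\end{enumerate}
We further show that, for any rank-one residual, fluxes of a simple staircase form are optimal for their canonical rank up to a factor $\sqrt{d+1}$ (Theorem~\ref{th:stair}). This gives the exact exponent for a discrete point source (Theorem~\ref{th:point}). For $d=3$, fluxes of canonical ranks $1$, $2$ and $3$ at best overestimate the error by factors of order $n^{1/8}$, $n^{1/40}$ and $n^{1/176}$.

Flux based bounds originate in \cite{PS}; see also \cite{Rep}. They were applied to separated representations in \cite{LC,KR,DV}. Besides \cite{DV}, the closest work we know is that of Ruel, Chamoin, Legoll and Leb\'ee \cite{RCLL}. They compute separated equilibrated fluxes greedily and examine numerically how many terms are needed. We are not aware of earlier theorems relating the rank of the flux to the sharpness of the bound. A different obstruction, for piecewise polynomial fluxes and large $\kappa$, is proved in \cite{SV}.

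The low-rank \emph{approximation} of the solution operator is well understood. Exponential sums give upper bounds on the rank \cite{Gra,BH}, and for the Cauchy kernel, which corresponds to $d=2$, the best relative error is a Zolotarev number \cite{Mou}. These results do not settle our question. The divergence term in $\eta$ can amplify a relative error by a factor of order $n$, so their direct use calls for ranks of order $\log^2n$. Conversely, a flux far from the minimizer may still give a useful bound. Our construction uses classical ingredients: splitting by directions and geometric step sizes \cite{PR,Yan}, and reversal of the order of directions in every second step \cite{Str}. Here the reversal serves to halve the rank.

Section~\ref{se:bound} recalls the error bound. Section~\ref{se:flux} constructs the flux, and Section~\ref{se:lower} proves the lower bounds. Section~\ref{se:sep} treats rank-one residuals and the point source. Section~\ref{se:concl} lists what remains open.

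\section{Guaranteed error bound and tensor ranks}\label{se:bound}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for all $L^2$ inner products and norms, and $\trinorm{v}^2=\norm{\nabla v}^2+\kappa^2\norm{v}^2$. The Poincar\'e constant of $\Omega$ is $\CP=\pi^{-1}(\sum_k|I_k|^{-2})^{-1/2}$.

Partition each $I_k$ into intervals, the shortest of length $h_k$. On this partition, let $Q_k$ consist of the discontinuous piecewise linear functions, let $V_k=Q_k\cap H^1_0(I_k)$, and let $W_k$ consist of the continuous piecewise quadratic functions. Put $V_h=\bigotimes_kV_k$ and $Q_h=\bigotimes_kQ_k$. The Raviart--Thomas space $\bWh$ of \cite{DV} consists of the fields with components
\[
\tau_s\in Q_1\otimes\dots\otimes Q_{s-1}\otimes W_s\otimes Q_{s+1}\otimes\dots\otimes Q_d,\qquad s=1,\dots,d.
\]

Let $u_h\in V_h$ be arbitrary. We assume $f\in Q_h$; other data only add an oscillation term that does not involve the flux. Choose a shift $\kappa_0\ge0$ such that $\tk=\kappa+\kappa_0>0$, and set
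\[
\eta^2(\btau)=\norm{\btau-\nabla u_h}^2+\tk^{-2}\norm{f-\kappa^2u_h+\ddiv\btau}^2,\qquad \eta_*=\min_{\btau\in\bWh}\eta(\btau).
\]
By \cite[Theorem 2.1]{DV}, every $\btau\in\Hdiv$ satisfies
\begin{equation}\label{eq:DV}
\trinorm{u-u_h}\le E(\btau):=\eta(\btau)+\kappa_0\CP\tk^{-1}\norm{f-\kappa^2u_h+\ddiv\btau}\le(1+\kappa_0\CP)\,\eta(\btau).
\end{equation}
The index of effectivity is $E(\btau)/\trinorm{u-u_h}$.

For $1\le k<d$, the \emph{TT rank} $\rank_kv$ is the least number of terms in a representation
\[
v=\sum_\alpha a_\alpha(x_1,\dots,x_k)\,b_\alpha(x_{k+1},\dots,x_d).
\]
For a linear operator, $\rank_k$ is defined in the same way, with tensor products of operators. The \emph{canonical rank} of $v$ is the least number of products of univariate functions that sum to $v$. It bounds all TT ranks. Ranks of a flux are understood componentwise, except for the block TT ranks of Section~\ref{se:block}.

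Let $\btau^0$ be the $L^2$ projection of $\nabla u_h$ onto $\bWh$, and define
\[
\eta_0=\eta(\btau^0),\qquad R=f-\kappa^2u_h+\ddiv\btau^0\in Q_h .
\]
We call $R$ the \emph{residual}. The component $\tau^0_s$ arises from $u_h$ by an operator acting on $x_s$ only. Hence $\rank_k\tau_s^0\le\rank_ku_h$ and $\rank_kR\le\rank_kf+2\rank_ku_h$. For $\bsig\in\bWh$, orthogonality gives
\begin{equation}\label{eq:J}
\eta^2(\btau^0+\bsig)=\norm{\btau^0-\nabla u_h}^2+J(\bsig),\qquad J(\bsig)=\norm{\bsig}^2+\tk^{-2}\norm{R+\ddiv\bsig}^2 .
\end{equation}

For a linear map $B$ between Euclidean spaces we have
\begin{equation}\label{eq:ridge}
\min_x\big(\norm{x}^2+\tk^{-2}\norm{R+Bx}^2\big)=\big(R,(BB^*+\tk^2)^{-1}R\big),
\end{equation}
the minimizer being $x=-B^*(BB^*+\tk^2)^{-1}R$. Let $D_k:W_k\to Q_k$ be differentiation and let $D_k^*$ be its $L^2$ adjoint. Since $D_k$ is onto, $A_k=D_kD_k^*$ is positive definite. Letting $A_k$ act on the variable $x_k$, we obtain
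\[
J_*:=\min_{\bWh}J=\big(R,(A_1+\dots+A_d+\tk^2)^{-1}R\big).
\]
A quadratic polynomial $w$ on an interval of length $h$ satisfies $\norm{w'}^2\le60h^{-2}\norm{w}^2$, as its Legendre expansion shows. Thus $\norm{A_k}\le60h_k^{-2}$ and
\begin{equation}\label{eq:K}
\eta_0^2\le\Big(1+60\,\tk^{-2}\sum_{k=1}^dh_k^{-2}\Big)\eta_*^2 .
\end{equation}

\section{Flux reconstruction by alternating sweeps}\label{se:flux}

Fix an integer $r\ge1$ and a number $q\ge1$, and put
\begin{equation}\label{eq:tj}
t_j=\tk^{-2}q^{\,j-2r},\qquad j=0,\dots,2r.
\end{equation}
Starting from $c_0=1$ and $M_k^0=I$, define for $j=1,\dots,2r-1$
\[
c_j=\frac{c_{j-1}}{1+t_j\tk^2},\qquad M_k^j=(I+t_jA_k)^{-1}M_k^{j-1},\qquad F_k^j=-t_jD_k^*M_k^j .
\]
Here $j$ is an upper index. Note that
\begin{equation}\label{eq:step}
D_kF_k^j=M_k^j-M_k^{j-1}.
\end{equation}
Let $o(j)$ be the odd and $e(j)$ the even element of $\{j-1,j\}$. The \emph{sweep reconstruction} $\cS:Q_h\to\bWh$ has the components
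\begin{equation}\label{eq:sweep}
\cS_s=\sum_{j=1}^{2r-1}c_j\,M_1^{o(j)}\otimes\dots\otimes M_{s-1}^{o(j)}\otimes F_s^j\otimes M_{s+1}^{e(j)}\otimes\dots\otimes M_d^{e(j)} .
\end{equation}
It accumulates the flux of a split implicit Euler scheme for the parabolic problem with initial value $R$. The directions are visited forwards in odd steps and backwards in even steps. The next theorem shows that this correction essentially takes the $2r$-th root of the loss factor of $\btau^0$.

\begin{theorem}\label{th:upper}
For any Cartesian grid, any constant $\kappa\ge0$ and any $u_h\in V_h$, the operators $\cS_s$ have TT ranks at most $r$. The flux $\btau=\btau^0+\cS R$ satisfies $\rank_k\tau_s\le\rank_ku_h+r\rank_kR$ and
\begin{equation}\label{eq:upperq}
\eta^2(\btau)\le q\,\eta_*^2+q^{1-2r}\eta_0^2 .
\end{equation}
In particular, if $K\ge1$, $\eta_0\le K\eta_*$ and $q^{2r}=(2r-1)K^2$, then
\begin{equation}\label{eq:upper}
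\eta(\btau)\le C_rK^{1/(2r)}\eta_*,\qquad C_r^2=\frac{2r}{2r-1}(2r-1)^{1/(2r)}\le2 .
\end{equation}
\end{theorem}

\begin{proof}
If $k<s$, the first $k$ factors in \eqref{eq:sweep} depend only on $o(j)\in\{1,3,\dots,2r-1\}$. If $k\ge s$, the last $d-k$ factors depend only on $e(j)\in\{0,2,\dots,2r-2\}$. In both cases the sum can be grouped into $r$ terms. This proves the rank bounds.

Expand $R=\sum_\phi R_\phi\phi$ in an orthonormal basis of products of eigenfunctions of $A_1,\dots,A_d$. Fix $\phi$, let $\lambda_1,\dots,\lambda_d$ be its eigenvalues, and put $\lambda_0=\tk^2$ and $\Lambda=\lambda_0+\dots+\lambda_d$. The operator $M_1^j\otimes\dots\otimes M_d^j$ multiplies $\phi$ by a number $m_j>0$. Set
\[
P_j=c_jm_j,\qquad \Gamma=\sum_{j=1}^{2r}t_jP_{j-1}.
\]
The eigenvalues of $M_k^j$ and the numbers $c_j$ are positive and decrease with $j$. Therefore
\[
\cS_s\phi=-g_sD_s^*\phi\quad\text{with}\quad 0\le g_s\le\Gamma,\qquad s=1,\dots,d.
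\]
By \eqref{eq:step}, the sum over $s$ in $\ddiv\cS\phi$ telescopes for each $j$, for either order of the directions. Thus $\ddiv\cS\phi=\sum_{j=1}^{2r-1}c_j(m_j-m_{j-1})\phi$. We sum by parts and use $c_{j-1}-c_j=\lambda_0t_jc_j$ and $\lambda_0t_{2r}=1$ to get
\[
\phi+\ddiv\cS\phi=\lambda_0g_0\phi,\qquad g_0=t_{2r}P_{2r-1}+\sum_{j=1}^{2r-1}t_jc_jm_{j-1}\in[0,\Gamma].
\]
On the other hand, $\ddiv\cS\phi=-\sum_{s=1}^d\lambda_sg_s\phi$. Hence $\sum_{s=0}^d\lambda_sg_s=1$, and so
\[
\norm{\cS\phi}^2+\tk^{-2}\norm{\phi+\ddiv\cS\phi}^2=\sum_{s=0}^d\lambda_sg_s^2\le\Gamma .
\]
For $1\le j\le2r-1$ we have $P_{j-1}=P_j\prod_{k=0}^d(1+t_j\lambda_k)\ge P_j+t_j\Lambda P_j$. Since $P_0=1$, this yields
\[
\Gamma=q\sum_{j=0}^{2r-1}t_jP_j\le qt_0+\frac q\Lambda\sum_{j=1}^{2r-1}(P_{j-1}-P_j)\le qt_0+\frac q\Lambda .
\]
For each $s$, the functions $D_s^*\phi$ belonging to different $\phi$ are orthogonal. Multiplying by $R_\phi^2$ and summing, we obtain $J(\cS R)\le q^{1-2r}J(0)+qJ_*$. Now \eqref{eq:upperq} follows from \eqref{eq:J} and $q\ge1$, and \eqref{eq:upper} follows by substitution. Finally, $C_r^2=\theta^{-\theta}(1-\theta)^{\theta-1}\le2$ with $\theta=1/(2r)$.
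\end{proof}

A suitable $K$ is always available from \eqref{eq:K}. On the unit cube with $n^d$ equal elements and $\tk\ge1/\CP=\pi\sqrt d$, we may take $K=3n$. Then
\begin{equation}\label{eq:cube}
\eta(\btau)\le C_r(3n)^{1/(2r)}\eta_*\qquad\text{in every dimension.}
\end{equation}
For $n=1000$ and $r=5$ the loss factor is below $2.7$. For $r=\lceil\ln 3n\rceil$ it is at most $\sqrt{2\mathrm e}$, and the bound tends to one as $r\to\infty$. A smaller shift $\kappa_0=\delta/\CP$ with $0<\delta\le1$ only replaces $3n$ by $3n/\delta$.

No eigenfunctions are needed in the computation. For $v\in Q_k$, the function $w=F_k^jv\in W_k$ solves the banded system
\[
(w,z)+t_j(w',z')=-t_j(M_k^{j-1}v,z')\qquad\forall z\in W_k,
\]
and $M_k^jv=M_k^{j-1}v+w'$. Suppose that $R$ is given in the TT format with ranks at most $\rho$, on at most $n$ intervals per direction. Applying these solves to its TT blocks represents all components of $\cS R$ in $\mathcal O(dnr\rho^2)$ operations. The value $J(\cS R)$ takes $\mathcal O(dnr^2\rho^3)$ operations, because for each pair of terms in \eqref{eq:sweep} the partial contractions from the left and from the right are shared by all $s$.

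\section{Lower bounds for low-rank fluxes}\label{se:lower}

In this section $\Omega=(0,1)^d$ is divided into $n^d$ equal cubes, $\kappa=0$, and $0<\kappa_0\le\pi\sqrt d$. We compare $\eta(\btau)$ with
\[
\bar\eta=\min\{\norm{\btau-\nabla u_h}:\ \btau\in\bWh,\ f+\ddiv\btau=0\}.
\]
Clearly $\bar\eta\ge\eta_*$, and $\bar\eta\ge\trinorm{u-u_h}$ by \eqref{eq:DV}. A lower bound on $\eta(\btau)/\bar\eta$ therefore applies both to the loss factor and to the index of effectivity.

A larger shift does not avoid these bounds on the index of effectivity. Indeed, for every $\kappa_0$ the value $E(\btau)$ is at least the majorant $\norm{\btau-\nabla u_h}+\CP\norm{f+\ddiv\btau}$ of \cite{Rep}, which is at least the value of $\eta(\btau)$ for $\kappa_0=\pi\sqrt d$.

\subsection{Discrete sine functions}

For $1\le\ell<n$, let $\varphi_\ell\in V_k$ be the nodal interpolant of $\sin\ell\pi x$, scaled to unit norm. These functions are the orthonormal eigenfunctions of linear finite elements:
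\[
(\varphi_\ell',v')=\mu_\ell(\varphi_\ell,v)\quad\forall v\in V_k,\qquad \mu_1\le\mu_\ell=6n^2\,\frac{1-\cos(\ell\pi/n)}{2+\cos(\ell\pi/n)}\le3\pi^2\ell^2 .
\]
Distinct tensor products of them are orthogonal, and so are their derivatives in any fixed variable.

Let $\Phi_\ell\in W_k$ be the primitive of $\varphi_\ell$ with zero mean. The sine series of $\varphi_\ell$ contains only frequencies congruent to $\pm\ell$ modulo $2n$. These sets of frequencies are disjoint for different $\ell$, and their least elements are $\ell$. Hence
\begin{equation}\label{eq:Phi}
(\Phi_\ell,\Phi_{\ell'})=0\quad\text{for }\ell\ne\ell',\qquad\norm{\Phi_\ell}\le(\pi\ell)^{-1}.
\end{equation}

We use the frequencies $\ell_j=\ell_0p^j$, with integers $\ell_0\ge\sqrt d$ and $p\ge2$. Let $v$ be a product with the factor $\varphi_a$ in the variable $x_s$, the factor $\varphi_b$ in one other variable, and $\varphi_1$ in the rest. If $a\le2\ell_i$ and $b\le2\ell_j$, then
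\begin{equation}\label{eq:v}
\norm{\partial_sv}\le4\pi\ell_i,\qquad \kappa_0^2+\sum_{k\ne s}\norm{\partial_kv}^2\le4\pi^2d+12\pi^2\ell_j^2\le16\pi^2\ell_j^2 .
\end{equation}
We insert such functions into the identity
\begin{equation}\label{eq:green}
(f,v)=(f+\ddiv\btau,v)+\sum_{s=1}^d(\tau_s,\partial_sv),\qquad v\in H^1_0(\Omega).
\end{equation}
Finally, $T_m$ denotes the $m\times m$ matrix with ones on and below the diagonal and zeros above it. Its inverse is the identity minus a shift, so all singular values of $T_m$ are at least $1/2$.

\subsection{Arbitrary fluxes}

\begin{theorem}\label{th:lower}
Let $\rho\ge1$ and $m>r\ge1$ be integers, and let $\ell_0\ge\rho$ and $n\ge2\ell_{2m-1}$. There are $f,u_h\in V_h$ with $u_h\ne u$ such that every $\btau\in\Hdiv$ with $\rank_1\tau_1\le r\rho$ satisfies
\[
\eta(\btau)\ge\frac p{14}\sqrt{1-\frac rm}\;\bar\eta .
\]
The data can be chosen in either of the following ways:
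\begin{enumerate}
\item[(a)] $f$ has canonical rank $\rho$ and $u_h=0$, so that $R=f$;
\item[(b)] $f$ has canonical rank $\rho+1$, and $u_h$ is a best approximation of $u$ in the energy norm among the rank-one elements of $V_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i$ run through the odd and $j$ through the even numbers in $\{0,\dots,2m-1\}$, and let $0\le\alpha,\beta<\rho$. Put $\psi=\varphi_1\otimes\dots\otimes\varphi_1$ and
\[
v_{i\alpha,j\beta}=\varphi_{\ell_i+\alpha}\otimes\varphi_{\ell_j+\beta}\otimes\varphi_1\otimes\dots\otimes\varphi_1,\qquad g=\sum_{\alpha,i,j}\sqrt{\ell_i\ell_j}\;v_{i\alpha,j\alpha}.
\]
These products are distinct from each other and from $\psi$, and $g$ has canonical rank $\rho$. Take
\[
f=\gamma\psi+g,\qquad u_h=\frac{\gamma}{d\mu_1}\psi,
\]
with $\gamma=0$ in case (a) and $\gamma=\norm{g}$ in case (b).

We first check the claim about $u_h$ in (b). Best rank-one approximations are the energy projections of $u$ onto the products $v=\bigotimes_kv_k$ that maximize $|(f,v)|/\norm{\nabla v}$. Let $\norm{v_k}=1$ and $(v_k,\varphi_1)=\cos\vartheta_k$. Then $\norm{\nabla v}^2\ge d\mu_1$ and
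\[
|(f,v)|\le\gamma|\cos\vartheta_1\cos\vartheta_2|+\norm{g}\,|\sin\vartheta_1\sin\vartheta_2|\le\gamma .
\]
Both bounds are attained by $\psi$, and the projection of $u$ onto $\psi$ is $u_h$.

Next we bound $\bar\eta$. In each term of $-g$, replace the factor of highest frequency by its primitive, and put the result in the corresponding flux component. This gives $\bsig^g\in\bWh$ with $\ddiv\bsig^g=-g$. By \eqref{eq:Phi},
\begin{equation}\label{eq:sg}
\norm{\bsig^g}^2\le\frac\rho{\pi^2}\sum_{i,j}p^{-|i-j|}\le\frac{\rho m}{\pi^2}\,\frac{2p^{-1}}{1-p^{-2}}\le\frac{8\rho m}{3\pi^2p}.
\end{equation}
Let $\tau^\psi_s$ be $-\gamma\psi/d$ with its $s$-th factor replaced by $\Phi_1$, so that $\ddiv\btau^\psi=-\gamma\psi$. The function $z=\Phi_1+\varphi_1'/\mu_1$ is orthogonal to constants and to derivatives of functions in $V_k$. Thus it has zero mean on each interval of the grid. There $z'=\varphi_1$, so the Poincar\'e inequality gives $\norm{z}\le(\pi n)^{-1}$. Also $\gamma^2\le\rho\,(4/3)^2\ell_{2m-1}^2/p\le4\rho n^2/(9p)$. Hence
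\[
\norm{\btau^\psi-\nabla u_h}^2=\frac{\gamma^2}{d}\norm{z}^2\le\frac{2\rho}{9\pi^2p}.
\]
The fields $\btau^\psi-\nabla u_h$ and $\bsig^g$ are orthogonal, and therefore
\begin{equation}\label{eq:bareta}
\bar\eta^2\le\frac{3\rho m}{\pi^2p}.
\end{equation}

Now let $\rank_1\tau_1\le r\rho$. The $m\rho\times m\rho$ matrix
\[
X_{i\alpha,j\beta}=(\ell_i\ell_j)^{-1/2}(\tau_1,\partial_1v_{i\alpha,j\beta})
\]
has rank at most $r\rho$. For $v=v_{i\alpha,j\beta}$, put $a_0(v)=\kappa_0^{-1}(f+\ddiv\btau,v)$ and $a_s(v)=(\tau_s,\partial_sv)/\norm{\partial_sv}$. Since $(\partial_su_h,\partial_sv)=0$, Bessel's inequality gives $\sum_v\sum_{s=0}^da_s(v)^2\le\eta^2(\btau)$. From \eqref{eq:v}, \eqref{eq:green} and the Cauchy--Schwarz inequality we get
\begin{align*}
X_{i\alpha,j\beta}^2&\le16\pi^2p^{-1}a_1(v)^2&&\text{if }i<j,\\
(X_{i\alpha,j\beta}-\delta_{\alpha\beta})^2&\le16\pi^2p^{-1}\sum_{s\ne1}a_s(v)^2&&\text{if }i>j.
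\end{align*}
We sum these estimates and apply the Eckart--Young theorem in the Frobenius norm:
\[
\frac{(m-r)\rho}4\le\norm{X-T_m\otimes I_\rho}_F^2\le\frac{16\pi^2}p\,\eta^2(\btau).
\]
Comparison with \eqref{eq:bareta} completes the proof, because $192<14^2$.
\end{proof}

Take $m=r+1$, the least admissible $\ell_0$ and the largest admissible $p$. For fixed $d$, $r$ and $\rho$, the loss factor is then at least $c\,n^{1/(2r+1)}$. In case (b) we have $\gamma^2\ge\rho\ell_{2m-1}^2/p$, so \eqref{eq:bareta} shows that the relative error of $u_h$ is $\mathcal O(1/n)$. Thus $u_h$ converges with first order, but no flux of bounded rank certifies this order.

Now suppose that the ranks $r\rho$ give a loss factor at most $C\ge1$ for all data of type (a). The choice $m=2r$, $p=\lceil20C\rceil$ must then violate $n\ge2\ell_{2m-1}$. Consequently
\[
r\ge\frac{\ln\big(n/(2\ell_0)\big)}{4\ln\lceil20C\rceil},
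\]
and the logarithmic rank found after \eqref{eq:cube} is of the right order.

\subsection{Linear reconstructions}

\begin{theorem}\label{th:linear}
Let $r\ge1$ and $n\ge2\ell_{2r}$. Let $\cS:Q_h\to\Hdiv$ be any linear map with $\rank_1\cS_1\le r$ and $\rank_1\cS_2\le r$. Then for $u_h=0$ and some $f\in V_h$ of rank one we have $\eta(\cS f)>p\,\bar\eta/100$.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/100$ and $v_{ij}=\varphi_{\ell_i}\otimes\varphi_{\ell_j}\otimes\varphi_1\otimes\dots\otimes\varphi_1$ for all $0\le i,j\le2r$. For $f=v_{ij}$, \eqref{eq:Phi} gives $\bar\eta\le(\pi\ell_{\max(i,j)})^{-1}$. Suppose that $\eta(\cS f)\le\varepsilon p\,\bar\eta$ for all these $f$. The matrices
\[
X_{ij}=(\cS_1v_{ij},\partial_1v_{ij}),\qquad Y_{ij}=(\cS_2v_{ji},\partial_2v_{ji})
\]
have rank at most $r$. By \eqref{eq:v} and \eqref{eq:green},
\[
|X_{ij}|\le4\varepsilon p^{1-|i-j|}\quad\text{for }i<j,\qquad|X_{ij}-1|\le4\varepsilon p^{1-|i-j|}\quad\text{for }i>j,
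\]
and the same holds for $Y$. Identity \eqref{eq:green} with $f=v=v_{11}$ also gives
\[
|1-X_{11}-Y_{11}|\le\big(\kappa_0^2+(d-2)\mu_1\big)^{1/2}\frac{\varepsilon p}{\pi\ell_1}\le2\varepsilon .
\]
Exchanging $X$ and $Y$ if necessary, we may assume $\xi:=X_{11}\le2/3$.

The submatrix of $X$ with the rows $1,2,4,\dots,2r$ and the columns $0,1,3,\dots,2r-1$ has the form $T_{r+1}+\xi e_1e_2^\top+N$, where $e_1,e_2$ are the first two unit vectors. The absolute row and column sums of $N$ are at most $16\varepsilon$, so $\norm{N}_2\le16\varepsilon$. By the Sherman--Morrison formula,
\[
(T_{r+1}+\xi e_1e_2^\top)^{-1}=T_{r+1}^{-1}+\frac\xi{1-\xi}(e_1-e_2)(e_1-e_2)^\top .
\]
This matrix has norm at most $6$, since $|\xi/(1-\xi)|\le2$. As $96\varepsilon<1$, the submatrix is invertible. This contradicts $\rank X\le r$.
\end{proof}

Let $\kappa_0=\pi\sqrt d$, and take $\ell_0=\lceil\sqrt d\rceil$ and the largest admissible $p$. Together with \eqref{eq:cube}, this shows that the worst loss factor of the best linear reconstruction of TT rank $r$ with values in $\bWh$ lies between
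\[
\frac1{200}\Big(\frac n{4\sqrt d}\Big)^{1/(2r)}\qquad\text{and}\qquad\sqrt2\,(3n)^{1/(2r)}
\]
for all $d$, $n$ and $r$. If no $p\ge2$ is admissible, the lower bound is trivial.

\subsection{Block TT format}\label{se:block}

In the block TT format \cite{DKOS} used in \cite{DV}, the $d$ flux components share all TT blocks but one. Put $k=\lfloor d/2\rfloor$. After reversing the order of the variables if necessary, the first $k$ blocks are shared. If the block TT ranks are at most $r$, then
\begin{equation}\label{eq:block}
\tau_1,\dots,\tau_d\in U\otimes L^2\big((0,1)^{d-k}\big)\quad\text{for some }U\subset L^2\big((0,1)^k\big)\text{ with }\dim U\le r.
\end{equation}

\begin{theorem}\label{th:block}
Let $\ell_0$ and $p$ be odd, $m\ge1$, $n\ge2\ell_{2m-1}$ and $u_h=0$. There is a nonzero $f\in V_h$ of TT ranks at most two such that every $\btau\in\Hdiv$ with \eqref{eq:block} satisfies
\[
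\bar\eta\le7\Big(\sqrt{\frac r{km}}+\frac1p\Big)\eta(\btau).
\]
\end{theorem}

\begin{proof}
Let $i$ be odd and $j$ even in $\{0,\dots,2m-1\}$, and let $s\le k$. Let $v^s_{ij}$ be the product with $\varphi_{\ell_i}$ in $x_s$, with $\varphi_{\ell_j}$ in $x_d$, and with $\varphi_1$ elsewhere. Put
\[
f=\sum_{s,i,j}\sqrt{\ell_i\ell_j}\;v^s_{ij},\qquad v^s=\sum_j(\ell_{j+1}\ell_j)^{-1/2}v^s_{j+1,j},\qquad v=\sum_sv^s .
\]
The function $f$ is a sum of $k$ products, each obtained from one fixed product by changing its $s$-th factor. So its TT ranks are at most two. The construction leading to \eqref{eq:sg} gives $\bar\eta^2\le3km/(\pi^2p)$.

Let $\bzeta=(\partial_1v^1,\dots,\partial_kv^k,0,\dots,0)$. Orthogonality and \eqref{eq:v} yield
\[
(f,v)=km,\qquad\norm{\nabla v-\bzeta}^2+\kappa_0^2\norm{v}^2\le16\pi^2km/p .
\]
Write $\partial_sv^s_{j+1,j}$ as a multiple of $\chi_{sj}\otimes\omega_j$, where both factors have unit norm and $\chi_{sj}$ depends on $x_1,\dots,x_k$. The $\omega_j$ are orthonormal. So are the $\chi_{sj}$, because $(\varphi_\ell',\varphi_1)=0$ for odd $\ell$ by symmetry about $1/2$. If $P_U$ is the orthogonal projector onto $U$, then
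\[
\norm{(P_U\otimes I)\bzeta}^2\le16\pi^2p\sum_{s,j}\norm{P_U\chi_{sj}}^2\le16\pi^2pr .
\]
By \eqref{eq:block}, $(\btau,\bzeta)=(\btau,(P_U\otimes I)\bzeta)$. Hence \eqref{eq:green} gives $km\le4\pi\big(\sqrt{pr}+\sqrt{km/p}\big)\eta(\btau)$. The claim follows from the bound on $\bar\eta$ and $4\sqrt3<7$.
\end{proof}

Given $C\ge1$, choose the least odd $p\ge14C$, the least admissible $\ell_0$ and the largest admissible $m$. A loss factor at most $C$ then requires $r\ge km/(14C)^2$. For $n\ge d$, and $n$ large in terms of $C$, this is at least $c(C)\,d\ln n$. Conversely, block TT ranks are bounded by the sums of the TT ranks of the components. If $f$ and $u_h$ have bounded ranks and $\kappa_0=\pi\sqrt d$, then Theorem~\ref{th:upper} gives a bounded loss factor with block TT ranks $\mathcal O(d\ln n)$.

\section{Separable residuals}\label{se:sep}

We return to the setting of Section~\ref{se:bound} and assume $R=R_1\otimes\dots\otimes R_d\ne0$.

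\subsection{Staircase fluxes}

\begin{definition}
Choose directions $s_1,\dots,s_m$ and functions $w_j\in W_{s_j}$. Start from $R_k^0=R_k$. In step $j$, put $R_{s_j}^j=R_{s_j}^{j-1}+w_j'$ and $R_k^j=R_k^{j-1}$ for $k\ne s_j$. The corresponding \emph{staircase flux} has the components
\[
\sigma_s=\sum_{j:\,s_j=s}R_1^j\otimes\dots\otimes R_{s-1}^j\otimes w_j\otimes R_{s+1}^j\otimes\dots\otimes R_d^j .
\]
It is \emph{orthogonal} if the $w_j$ of the same direction are mutually orthogonal and the norms $\norm{R_k^j}$ do not increase with $j$.
\end{definition}

The canonical rank of $\sigma_s$ is at most the number of steps in direction $s$. Telescoping gives $R+\ddiv\bsig=\bigotimes_kR_k^m$. An orthogonal staircase flux therefore satisfies
\begin{equation}\label{eq:Jstair}
J(\bsig)=\sum_{j=1}^m\norm{w_j}^2\prod_{k\ne s_j}\norm{R_k^j}^2+\tk^{-2}\prod_{k=1}^d\norm{R_k^m}^2 .
\end{equation}

\begin{theorem}\label{th:stair}
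Let $Y_s\subset W_s$ be subspaces, and let $\sigma_s\in Q_1\otimes\dots\otimes Y_s\otimes\dots\otimes Q_d$ for $s=1,\dots,d$. There is an orthogonal staircase flux $\hat\bsig$, with at most $\dim Y_s$ steps in direction $s$, such that $J(\hat\bsig)\le(d+1)J(\bsig)$.
\end{theorem}

\begin{proof}
Let $\hat D_k:Y_k\to Q_k$ be the restriction of $D_k$, and let $B_k=\hat D_k\hat D_k^*$. This operator has at most $\dim Y_k$ nonzero eigenvalues. Let $R_{k,\lambda}$ be the projection of $R_k$ onto the eigenspace of $B_k$ for the eigenvalue $\lambda$. By \eqref{eq:ridge},
\[
J(\bsig)\ge\sum_{\lambda_1,\dots,\lambda_d}\frac{\prod_k\norm{R_{k,\lambda_k}}^2}{\tk^2+\lambda_1+\dots+\lambda_d},
\]
where $\lambda_k$ runs through the distinct eigenvalues of $B_k$.

List all pairs $(k,\lambda)$, where $\lambda>\tk^2$ is an eigenvalue of $B_k$, in order of nonincreasing $\lambda$. For the $j$-th pair put $s_j=k$ and $w_j=-\lambda^{-1}\hat D_k^*R_{k,\lambda}$. Then $w_j'=-R_{k,\lambda}$ and $\norm{w_j}^2=\norm{R_{k,\lambda}}^2/\lambda$. Each step removes one eigencomponent, and the resulting staircase flux is orthogonal.

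Expand the norms in \eqref{eq:Jstair} into eigencomponents. A tuple $(\lambda_1,\dots,\lambda_d)$ contributes exactly once: in the first step that removes one of its entries, or in the last term if there is no such step. Thus
\[
J(\hat\bsig)=\sum_{\lambda_1,\dots,\lambda_d}\frac{\prod_k\norm{R_{k,\lambda_k}}^2}{\max(\tk^2,\lambda_1,\dots,\lambda_d)}\le(d+1)J(\bsig).\qedhere
\]
\end{proof}

If $\sigma_s$ has canonical rank at most $r$, we can take $\dim Y_s\le r$. If it has TT ranks at most $r$, the entries of its $s$-th TT block span a suitable $Y_s$. Then $\dim Y_s\le r^2$, and $\dim Y_s\le r$ for $s\in\{1,d\}$.

\subsection{The optimal exponent in two dimensions}

The exponent of Theorem~\ref{th:lower} is attained by a staircase flux whose first direction depends on the residual.

\begin{theorem}\label{th:2d}
Let $d=2$, $R=R_1\otimes R_2$ and $r\ge1$. There is $\bsig\in\bWh$ with components of rank at most $r$ such that
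\[
\eta(\btau^0+\bsig)\le\sqrt5\,(\eta_0/\eta_*)^{1/(2r+1)}\,\eta_* .
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:tj} with $q=(J(0)/J_*)^{1/(2r+1)}\ge1$, and let $R_{k,\lambda}$ now refer to the eigenspaces of $A_k$. Make $2r$ steps in alternating directions. If step $j$ has direction $k$, take $w_j=-\sum\lambda^{-1}D_k^*R_{k,\lambda}$, summed over the eigenvalues $\lambda\ge1/t_j$ not removed before. As in the previous proof,
\[
J(\bsig)=\sum_{\lambda,\mu}\frac{\norm{R_{1,\lambda}}^2\norm{R_{2,\mu}}^2}{\nu(\lambda,\mu)},
\]
where $\nu$ is whichever of $\lambda,\mu$ is removed first, and $\nu=\tk^2$ if neither is removed.

If the first removal occurs in step $j\ge2$, then $\nu\ge1/t_j\ge\tk^2$, and the other eigenvalue is below $1/t_{j-1}\le q\nu$. If there is no removal, one eigenvalue is below $\tk^2$ and the other is below $q\tk^2$. In both cases $\lambda+\mu+\tk^2\le(q+2)\nu$. These pairs contribute at most $(q+2)J_*$.

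If we start in direction $k$, the first step contributes
\[
J_k=\norm{R_{3-k}}^2\sum_{\lambda\ge1/t_1}\norm{R_{k,\lambda}}^2/\lambda .
\]
For $\lambda,\mu\ge1/t_1\ge\tk^2$ we have $(\lambda\mu)^{-1}\le3t_1/(\lambda+\mu+\tk^2)$. Hence $J_1J_2\le3t_1\norm{R}^2J_*=3q^2J_*^2$. For the better starting direction, $J(\bsig)\le(\sqrt3\,q+q+2)J_*\le5qJ_*$. The claim follows from \eqref{eq:J} and H\"older's inequality.
\end{proof}

\subsection{Poisson equation with a point source}

It is convenient to rescale. Let $\Omega=(-n,n)^d$, with an integer $n\ge4$, be divided into unit cubes. Let $\kappa=0$, $0<\kappa_0\le1/\CP=\pi\sqrt d/(2n)$ and $u_h=0$. Let $b_\ell$ equal $1/(2\ell)$ on $(-\ell,\ell)$ and zero elsewhere, and take the discrete point source $f=b_1\otimes\dots\otimes b_1$. Then $R=f$ and $\eta^2=J$. Define the nondecreasing sequence
\[
G_j=0\quad\text{for }j\le0,\qquad G_j=1+G_{j-1}+\dots+G_{j-d+1}\quad\text{for }j\ge1 .
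\]
For $d=2$ we have $G_j=j$. For $d=3$ the numbers $G_j+1=2,3,5,8,\dots$ are Fibonacci numbers, and $G_3=4$, $G_6=20$, $G_9=88$.

\begin{theorem}\label{th:point}
There are a constant $c_d>0$ depending only on $d$ and an absolute constant $C$ such that the following holds for fluxes in $\bWh$ and all $r\ge1$.
\begin{enumerate}
\item[(a)] The infimum over the fluxes of canonical rank at most $r$ satisfies
\[
c_d\,n^{1/(2G_{dr})}\le\inf\eta(\btau)\le dr\,n^{1/(2G_{dr})}.
\]
\item[(b)] Every flux of TT ranks at most $r$ satisfies $\eta(\btau)\ge c_d\,n^{1/(2G_m)}$ with $m=dr^2$. For $d=3$ this also holds with $m=4r+1$.
\item[(c)] For $d\ge3$, some flux of canonical rank at most $\lceil\log_{3/2}\log_2n\rceil$ satisfies $\eta(\btau)\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. Take integers $1\le\ell_1\le\dots\le\ell_m=n$, and put $\ell_j=1$ for $j\le0$. Make $m$ steps with directions in cyclic order. For $j<m$, step $j$ changes the factor $b_{\ell_{j-d}}$ into $b_{\ell_j}$. The last step changes $b_{\ell_{m-d}}$ into zero. With $w_j(0)=0$, we have $|w_j|\le1/2$, and $w_j$ vanishes outside $[-\ell_j,\ell_j]$. The resulting flux satisfies $f+\ddiv\bsig=0$, and $\norm{b_\ell}^2=1/(2\ell)$ gives
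\[
\eta(\bsig)\le2^{-d/2}\sum_{j=1}^m\Big(\frac{\ell_j}{\ell_{j-1}\cdots\ell_{j-d+1}}\Big)^{1/2}.
\]
For (a), choose $m=dr$ and $\ell_j=\lceil n^{G_j/G_m}\rceil$. Each quotient is then at most $2n^{1/G_m}$. For (c), choose $\ell_j=\min(n,\lceil2^{(3/2)^j}\rceil)$ and stop when $\ell_j=n$. The first two quotients are at most $5$. For $j\ge3$ the quotient is at most $2\cdot2^{-(3/2)^{j-2}/4}$, so the sum is bounded.

The lower bounds rest on a univariate estimate for $w\in H^1(-n,n)$:
\begin{equation}\label{eq:spread}
\text{if}\quad L:=\max(1,32\norm{w}^2)\le n,\qquad\text{then}\quad\norm{b_1+w'}^2\ge\frac1{16L}.
\end{equation}
Indeed, $v(x)=\max(0,1-|x|/L)$ satisfies $(b_1,v)\ge1/2$, $\norm{v'}^2=2/L$ and $\norm{v}^2\le L$. Hence $(b_1+w',v)\ge1/2-\norm{w}\norm{v'}\ge1/4$, which implies \eqref{eq:spread}.

Given $\btau$, let $\hat\bsig$ be the staircase flux of Theorem~\ref{th:stair}, and put $\hat J=J(\hat\bsig)\le(d+1)\eta^2(\btau)$. Call a maximal sequence of consecutive steps in one direction a \emph{run}. The number of runs is at most $m$, where $m=dr$ in (a) and $m=dr^2$ in (b). For $d=3$ in (b), at most $2r$ steps have direction $1$ or $3$, so we may take $m=4r+1$. Put
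\[
Z=\max\big(1,16^d\pi^2d\,\hat J\big).
\]
It suffices to prove $Z^{G_m}\ge n$. This forces $Z>1$ and gives the lower bounds with $c_d^{-2}=16^d\pi^2d(d+1)$.

Suppose that $Z^{G_m}<n$. Define
\[
L_k^j=\max\Big(1,\ 32\sum_{l\le j,\ s_l=k}\norm{w_l}^2\Big).
\]
By orthogonality and \eqref{eq:spread}, $\norm{R_k^j}^2\ge1/(16L_k^j)$ whenever $L_k^j\le n$.

We show by induction on $i$ that $L_s^j\le Z^{G_i}$ if the $i$-th run has direction $s$ and ends with step $j$. The $d-1$ numbers $L_k^j$ with $k\ne s$ either equal one or were last changed in distinct earlier runs. So each is less than $n$, and their product is at most $Z^{G_{i-1}+\dots+G_{i-d+1}}=Z^{G_i-1}$. The norms $\norm{R_k^l}$ do not increase with $l$, so \eqref{eq:Jstair} yields
\[
32\sum_{l\le j,\ s_l=s}\norm{w_l}^2\le\frac{32\hat J}{\prod_{k\ne s}\norm{R_k^j}^2}\le2\cdot16^d\hat J\,Z^{G_i-1}\le Z^{G_i}.
\]
This completes the induction.

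After the last step, the product of all $d$ numbers $L_k^j$ is at most $Z^{G_m+\dots+G_{m-d+1}}=Z^{2G_m-1}$. The last term in \eqref{eq:Jstair} now gives
\[
\hat J\ge\frac{4n^2}{\pi^2d}\,16^{-d}Z^{1-2G_m}>\frac{4Z}{16^d\pi^2d},
\]
which contradicts the definition of $Z$.
\end{proof}

Fix $d\ge3$. Parts (a) and (c) give $c_d\le\eta_*\le C$. The error $\trinorm{u}$ is of order one as well, by \eqref{eq:DV} and by testing with the nodal basis function at the origin. For fixed canonical rank $r$, both the best loss factor and the best index of effectivity are therefore of exact order $n^{1/(2G_{dr})}$.

Since $G_m\le2^{m-1}$, the canonical rank needed for a bounded index of effectivity is of exact order $\log\log n$. For $d=3$ the same holds for TT ranks. For $d\ge4$, part (b) only shows that TT ranks of order $\sqrt{\log\log n}$ are necessary.

\section{Conclusions}\label{se:concl}

A flux of fixed rank always gives a guaranteed bound, but in the worst case it overestimates the error by a power of the number of grid intervals, however it is computed. For constant coefficients, $2r-1$ sweeps of univariate solves attain the best exponent available to linear reconstructions of TT rank $r$. Since $1/(2r+2)<1/(2r+1)$, the sweeps with parameter $r+1$ already have a better worst-case exponent than any nonlinear method that multiplies the ranks of the residual by $r$.

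Our upper bounds in Theorems~\ref{th:upper} and~\ref{th:2d} are relative to the best Raviart--Thomas flux, whose own efficiency we have not studied. We have also not treated variable coefficients or tested the reconstruction numerically. Two exponents remain undetermined. For nonlinear reconstructions with $d\ge3$ or $\rho\ge2$, we only know that the worst-case exponent lies between $1/(2r+1)$ and $1/(2r)$. For the point source with $d\ge3$, the exact exponent for TT ranks $r\ge2$ is open.

\end{document}
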